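\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathscr{X}}
\newcommand{\Xz}{\mathscr{X}_0}
\newcommand{\Xf}{\mathscr{X}_F}
\newcommand{\Ps}{\Pi_F}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\AO}{\mathrm{AO}}
\newcommand{\ax}[1]{\textup{\textbf{A#1}}}

\title{An axiomatic approach to risk in\\ undiscounted Markov decision processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies which preferences over \emph{random} reward streams admit optimal policies in all finite Markov decision processes when there is no discounting. Policies are non-randomized, and an optimal policy must be optimal from every initial state. We consider preorders on the laws of reward streams that are strictly monotone, anonymous, and consistent with their own finite-horizon rankings. We prove that such a preorder always admits a policy that is optimal among the stationary policies if and only if, on the streams that stationary policies generate, it is the Blackwell--Veinott criterion applied to the expected values of a strictly increasing one-period utility. No axiom of expected utility, separability, stationarity, completeness or continuity is imposed. An additive expected utility is also forced if optimal policies are sought among all Markov policies. In particular, no criterion that satisfies the three axioms and ranks finite streams by an exponential utility of total reward admits optimal policies, in either sense, in all finite processes.
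\end{abstract}

\section{Introduction}

This paper asks which attitudes to risk are compatible with the existence of optimal policies in finite Markov decision processes (MDPs) without discounting.

For an agent who cares only about expected rewards, the undiscounted problem has a classical solution. The long-run average reward ignores whatever happens in finitely many periods, and the overtaking criterion may leave the agent with no optimal policy. The $1$-optimality criterion of Blackwell \cite{Bla62} and the average overtaking criterion of Veinott \cite{Vei66} avoid both defects. They are \emph{selective}, in that every period counts, and every finite MDP has a stationary policy that is optimal for them \cite{Bla62,DM68}. The two criteria pick the same policies \cite{Lip69}, so we speak of the \emph{Blackwell--Veinott criterion}.

Jonsson \cite{Jon} asked whether any other selective criterion admits optimal policies, how the Blackwell--Veinott criterion can be axiomatized, and which assumptions on preferences yield existence. Building on \cite{JV18}, he proved a rigidity theorem and two characterizations for stationary policies. These results assume translation invariance. They also assume that a random stream is judged by its sequence of expected rewards, which, as he points out, leaves risk aversion outside the theory. The later studies \cite{Ney23,FPSV26,Xu26} likewise evaluate streams of expected rewards. Once that assumption is removed, the three questions take the following form:

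\begin{quote}
Q1. Is there a selective, undiscounted, risk-sensitive criterion that admits optimal policies in all finite MDPs?

Q2. Can the use of expected utilities, summed over time, be derived instead of assumed?

Q3. What is a necessary and sufficient condition for optimal policies to exist?
\end{quote}

Known results suggest that there should be several candidates for Q1. Under the expected utility axioms, stationarity and equal treatment of periods allow a multiplicative utility as well as an additive one \cite{Eps83,BZ08}. The multiplicative case is the exponential utility of total reward on which risk-sensitive control is based \cite{HM72,BPS24}. Exponential utility also survives, alongside the mean, in the characterizations of time-consistent risk measures \cite{KS09} and of the functionals that dynamic programming can optimize over a finite horizon \cite{MGV23}. If continuity is dropped, lexicographic utilities appear as well \cite{Hau54,SRO25}. Axiomatizations that arrive at additive utility or risk neutrality exclude these alternatives through axioms of continuity and of additivity, temporal indifference or decomposition \cite{Sob13,SR22,BMAD23}; see also \cite{AS24}. For risk measures applied to uncertainty about the transition law, a different problem, see \cite{BGPJD26}.

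We show that over an infinite horizon the existence of optimal policies excludes all of these alternatives. We consider preorders on the laws of reward streams and keep only the first three axioms of \cite{Jon}: strict monotonicity, anonymity, and consistency with finite-horizon rankings. As in \cite{Bla62,Jon}, policies are non-randomized and Markov, and an optimal policy has to be optimal from every initial state.

Theorem \ref{thm1} shows that if such a preorder admits optimal policies in all finite MDPs, then it respects strict overtaking in $\sum_t\E\varphi(X_t)$ for some strictly increasing real function $\varphi$. The agent may thus be averse to risk within a period, but she will pay nothing to change the dependence between periods. If she also satisfies translation invariance, then $\varphi$ is linear. Theorem \ref{thm2} answers Q3 for optimality among stationary policies. Under the three axioms, such policies always exist if and only if the preorder coincides, on the streams generated by stationary policies, with the Blackwell--Veinott criterion for some $\varphi$. Not even the ties of that criterion can be broken. Theorem \ref{thm3} recovers its strict preferences when optimal policies may be non-stationary, under the additional axiom of stationarity.

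The proofs use multichain MDPs. We make no claim about preferences that admit optimal policies only in irreducible MDPs. Apart from Example \ref{ex1}, we also do not treat policies that are chosen separately for each initial state.

\section{Preliminaries}\label{sec:prelim}

A finite MDP consists of finite sets of states and actions, transition probabilities $p_a(s'\vert s)$, and real rewards $r(s,a)$. A \emph{policy} is a sequence $\pi=(f_1,f_2,\ldots)$ of maps from states to actions, where $f_t$ is used at time $t$. It is \emph{stationary} if all the $f_t$ are equal. Following \cite{Jon}, we write $\Pi$ for the set of policies and $\Ps$ for the set of stationary policies. When we construct an MDP, all actions have the same effect except in the states that we call decision states.

A \emph{stream} is a sequence $X=(X_1,X_2,\ldots)$ of random variables with values in some finite subset of $\R$. We identify streams that have the same law, and let $\X$ be the set of all streams. The stream of rewards that $\pi$ generates from the initial state $s$ is denoted by $X(s,\pi)$. We use two subsets of $\X$:
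\begin{itemize}
\item $\Xf$ consists of the streams $X(s,\pi)$ with $\pi\in\Ps$, taken over all finite MDPs;
\item $\Xz$ consists of the \emph{finite} streams, which vanish after some non-random time.
\end{itemize}
A \emph{Markov stream} is the stream of a finite Markov chain with state-dependent rewards and an arbitrary initial distribution. Every finite stream is a Markov stream.

The stream $pX\oplus(1-p)Y$ follows $X$ with probability $p$ and $Y$ with probability $1-p$. If $w$ is a finite list of rewards, then $(w,X)$ is $w$ followed by $X$. A list of $j$ zeros is written $0^j$. The truncation $(X_1,\ldots,X_n,0,0,\ldots)$ is written $X_{[n]}$.

Preferences are given by a reflexive and transitive relation $\succsim$ on $\X$, with strict part $\succ$ and symmetric part $\sim$. Let $\Pi'$ be $\Pi$ or $\Ps$. A policy $\pi^*\in\Pi'$ is \emph{optimal within $\Pi'$} if
\[
X(s,\pi^*)\succsim X(s,\pi)\quad\text{for every state $s$ and every $\pi\in\Pi'$.}
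\]
We say that $\succsim$ \emph{admits optimal policies within $\Pi'$} if every finite MDP has such a policy.

For a sequence $u$, let $\sigma_n(u)=u_1+\dots+u_n$. The average overtaking relation on real sequences is
\[
u\succsim_{\AO}v\iff\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\sigma_t(u-v)\ge0 .
\]
For a strictly increasing $\varphi\colon\R\to\R$, let $\E\varphi(X)$ be the sequence $(\E\varphi(X_1),\E\varphi(X_2),\ldots)$. The \emph{Blackwell--Veinott criterion with utility $\varphi$} is
\begin{equation}\label{eq:BV}
X\succsim_\varphi Y\iff\E\varphi(X)\succsim_{\AO}\E\varphi(Y).
\end{equation}
Denardo and Miller \cite{DM68} proved that every finite MDP has a stationary policy whose expected rewards are, from every initial state, at least as good under $\succsim_{\AO}$ as those of any other policy. Applying this to the rewards $\varphi(r(s,a))$ shows that $\succsim_\varphi$ admits optimal policies within both $\Pi$ and $\Ps$.

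\section{A motivating example}

Consider an agent who ranks finite streams by an exponential utility of their total reward. To be specific, suppose that
\begin{equation}\label{eq:exp}
X_{[n]}\succ Y_{[n]}\quad\text{whenever}\quad\E\,2^{-\sigma_n(X)}<\E\,2^{-\sigma_n(Y)}.
\end{equation}
Other positive degrees of risk aversion reduce to this one by a change of units. We assume two things about her ranking of infinite streams. She strictly prefers to have a reward raised with positive probability. She also regards $X$ as at least as good as $Y$ if $X_{[n]}\succ Y_{[n]}$ for all large $n$.

\begin{example}\label{ex1}
The initial state pays $0$ and leads with equal probabilities to a \emph{good} state and a \emph{decision} state. The good state is absorbing and pays $2$ in every period. In the decision state the agent can wait, which pays $0$ and leaves the state unchanged. She can also stop, which pays $2$ and leads to a \emph{debt} state. The debt state pays $0$ and is left with probability $1/2$ in each period. On leaving it, the system visits a state that pays $-1$ and is then absorbed in a state that pays $0$.

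Let $X^T$ be the stream obtained by stopping at time $T\ge2$, and let $X^\infty$ be obtained by never stopping. For $n>T$,
\[
\E\,2^{-\sigma_n(X^T)}=2\cdot4^{-n}+\tfrac14-2^{T-n-2},
\qquad
\E\,2^{-\sigma_n(X^\infty)}=2\cdot4^{-n}+\tfrac12 .
\]
The term $2\cdot4^{-n}$ comes from the good state. Let $Y^T$ be $X^T$ with the first reward in the good state raised from $2$ to $3$. This change lowers the expectation by $4^{-n}$, whereas stopping one period later lowers it by $2^{T-n-2}$. Hence $X^{T+1}_{[n]}\succ Y^T_{[n]}$ for all large $n$, and so
\[
X^{T+1}\succsim Y^T\succ X^T .
\]
In the same way, $X^2\succsim Y^\infty\succ X^\infty$. Stopping is better than never stopping, but stopping later is always better still. Thus every policy is strictly worse than some other policy.

Randomization and memory do not help. A general policy amounts to a distribution of $T$. If it has an atom of mass $\kappa$ at a finite $T$, then moving that atom to $T+1$ lowers the expectation by $\kappa2^{T-n-2}$ for large $n$, and the same argument applies. Otherwise the policy generates $X^\infty$. \qed
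\end{example}

The example resembles Gale's cake-eating problem \cite{Gal67} and Koopmans' indefinitely postponed splurge \cite{Koo67}, but its cause is different. At horizon $n$, a risk-neutral agent also gains an amount of order $2^{-n}$ by stopping later. She can treat this gain as a tie, because any rise in a reward is worth a fixed positive amount to her at all long horizons. The risk-sensitive agent cannot, because some rises are worth even less to her than the gain from delay. The proof of Theorem \ref{thm1} rests on a general version of this observation: if optimal policies exist, then no rise in a reward is exponentially less valuable than another.

\section{Axioms}

We now state the five basic axioms of \cite{Jon} for random streams. Say that $X$ \emph{dominates} $Y$ if the two can be defined on a common probability space so that $X_t\ge Y_t$ almost surely for all $t$ and $\Prob(X_t>Y_t)>0$ for some $t$. The first axiom is strict monotonicity, which makes a criterion selective.
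\begin{quote}
\ax1. If $X$ dominates $Y$, then $X\succ Y$.
\end{quote}
Unlike its counterpart for expected rewards, \ax1 does not say how a lottery compares with a sure reward that lies between its outcomes.

The second axiom is anonymity, which expresses the absence of discounting. The two times in it are non-random.
\begin{quote}
\ax2. If $Y$ is $X$ with the rewards at two given times exchanged, then $X\sim Y$.
\end{quote}
Inserting a zero at a given position of a finite stream permutes finitely many times. By \ax2, it is therefore a matter of indifference.

The third axiom is a weak form of Brock's consistency condition \cite{Bro70}.
\begin{quote}
\ax3. If $X_{[n]}\succ Y_{[n]}$ for all sufficiently large $n$, then $X\succsim Y$.
\end{quote}

Theorems \ref{thm1} and \ref{thm2} use only these three axioms. The other two are Koopmans' stationarity \cite{Koo60} and translation invariance.
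\begin{quote}
\ax4. For every $c\in\R$, we have $X\succsim Y$ if and only if $(c,X)\succsim(c,Y)$.

\ax5. If $X\succsim Y$ and $\alpha$ is a non-random stream, then $X+\alpha\succsim Y+\alpha$.
\end{quote}

It follows directly from \eqref{eq:BV} that every $\succsim_\varphi$ satisfies \ax1--\ax4. The axioms alone do not rule out risk sensitivity. For instance, all five hold if $X\succsim Y$ is defined to mean that $\E\,2^{-\sigma_n(X)}\le\E\,2^{-\sigma_n(Y)}$ for all large $n$.

\section{A rigidity result}

\begin{theorem}\label{thm1}
Suppose that $\succsim$ satisfies \ax1--\ax3 and admits optimal policies within $\Pi$ or within $\Ps$. Then there is a strictly increasing $\varphi\colon\R\to\R$ with $\varphi(0)=0$ such that the following hold for all $X,Y\in\X$, where $u=\E\varphi(X)$ and $v=\E\varphi(Y)$.
\begin{enumerate}
\item[\textup{(a)}] If $\sigma_n(u-v)>0$ for all large $n$, then $X\succsim Y$.
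\item[\textup{(b)}] If $\liminf_n\sigma_n(u-v)>0$, then $X\succ Y$.
\end{enumerate}
The function $\varphi$ is unique up to a positive factor.
\end{theorem}

The proof has three parts. Lemmas \ref{lem:context} and \ref{lem:cone} encode the preferences over finite streams as an ordering of polynomials. Lemma \ref{lem:postpone} turns the idea of Example \ref{ex1} into an inequality in this ordering. Lemma \ref{lem:additive} deduces from the inequality that there is a real-valued additive utility. The hypotheses of the theorem are assumed in all four lemmas.

A \emph{context} is a map $C\colon\Xz\to\Xz$ of the form
\[
C[X]=p\,(w,X)\oplus(1-p)Z,
\]
where $0<p\le1$, $Z\in\Xz$, and $w$ is a finite, possibly empty, list of rewards. The identity is a context, and so is the composition of two contexts. Similar maps are used for expected rewards in \cite{Xu26}. The first lemma adapts an argument that is familiar from decision trees \cite{Ham88} and from games on graphs \cite{GZ05}.

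\begin{lemma}\label{lem:context}
Let $X,Y\in\Xz$, and let $C,C'$ be contexts. Then either $C[X]\succsim C[Y]$ and $C'[X]\succsim C'[Y]$, or $C[Y]\succsim C[X]$ and $C'[Y]\succsim C'[X]$.
\end{lemma}

\begin{proof}
Let the contexts be given by $(p,w,Z)$ and $(p',w',Z')$. By \ax2, we may prefix equally many zeros to $w$ and $Z$, and likewise to $w'$ and $Z'$. We can therefore assume that $w$ and $w'$ have the same length $\ell\ge1$ and that $w,w',Z,Z'$ all begin with $0$.

Construct an MDP with one decision state $d$. Its two actions pay $0$ and lead into chains that generate $X$ and $Y$, respectively. Add a state $s$ that pays $0$. With probability $p$, it leads along a path that pays $w_2,\ldots,w_\ell$ and then enters $d$. Otherwise it leads into a chain that generates $(Z_2,\ldots,Z_\ell,0,Z_{\ell+1},\ldots)$. Add a state $s'$ for $C'$ in the same way.

From both $s$ and $s'$, the state $d$ can be visited only at time $\ell+1$. A policy that chooses the first action at that time generates $C[X]$ from $s$ and $C'[X]$ from $s'$, each with a zero inserted at time $\ell+1$. The second action likewise gives $C[Y]$ and $C'[Y]$. Both choices are made by stationary policies. The lemma follows on comparing an optimal policy with a stationary policy that makes the other choice.
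\end{proof}

For $X,Y\in\Xz$, write $X\unrhd Y$ if $C[X]\succsim C[Y]$ for every context $C$. This relation is transitive, it is preserved by contexts, and it implies $X\succsim Y$. It is also complete: if $C[X]\succsim C[Y]$ fails for one $C$, then Lemma \ref{lem:context} gives $Y\unrhd X$.

Introduce a commuting indeterminate $z_c$ for each real $c\ne0$, and set $z_0=1$. To a finite stream we assign the polynomial
\[
P(X)=\E\prod_t z_{X_t}.
\]
Then $P$ is affine with respect to $\oplus$, and $P((c,X))=z_cP(X)$. Let $I$ be the vector space of real polynomials whose coefficients sum to zero, and let
\[
K=\{\,t\,(P(X)-P(Y)) : t\ge0,\ X\unrhd Y\,\}\subset I .
\]
For $f,g\in I$, write $f\ge g$ if $f-g\in K$, and write $f>g$ if $g\ge f$ fails. An \emph{increment} is a polynomial $m(z_a-z_b)$, where $m$ is a monomial and $a>b$. It is \emph{simple} if $m=1$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
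\item[\textup{(i)}] $K$ is a convex cone, $K\cup(-K)=I$, and $z_cK\subset K$ for all $c$.
\item[\textup{(ii)}] If $X,Y\in\Xz$ and $P(X)-P(Y)>0$, then $X\succsim Y$.
\item[\textup{(iii)}] Every increment $e$ satisfies $e>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $X\unrhd Y$, $X'\unrhd Y'$ and $0<p<1$, then
\[
pX\oplus(1-p)X'\ \unrhd\ pY\oplus(1-p)X'\ \unrhd\ pY\oplus(1-p)Y'.
\]
So $K$ is a convex cone. Separating positive from negative coefficients shows that every element of $I$ has the form $t(P(X)-P(Y))$ with $t\ge0$. Since $\unrhd$ is complete, $K\cup(-K)=I$. Finally, $z_cK\subset K$ because $X\mapsto(c,X)$ is a context.

(ii) The assumption excludes $Y\unrhd X$. Hence $X\unrhd Y$, and so $X\succsim Y$.

(iii) We first show that
\begin{equation}\label{eq:sameP}
P(X)=P(Y)\quad\text{implies}\quad X\sim Y.
\end{equation}
Let $\tau$ exchange the rewards at times $i$ and $j$. Given a context $C$ with data $(p,w,Z)$, where $w$ has length $\ell$, let $\tau'$ exchange the rewards at times $i+\ell$ and $j+\ell$. If $C'$ has data $(p,w,\tau'Z)$, then $C[\tau X]=\tau'(C'[X])\sim C'[X]$ for every $X\in\Xz$. Thus $X\unrhd Y$ implies $\tau X\unrhd\tau Y$. In particular, the statements $X\unrhd\tau X$ and $\tau X\unrhd X$ are equivalent, and by completeness both hold.

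It follows that a non-random finite stream is $\unrhd$-equivalent to the stream that lists its nonzero rewards first, in increasing order. Since $\unrhd$ is preserved by mixtures, we can rearrange the finitely many realizations of any $X\in\Xz$ in this way, one at a time. The result depends only on $P(X)$, which proves \eqref{eq:sameP}.

Now write the increment as $e=P(x)-P(y)$, where $x=(a,w,0,0,\ldots)$ and $y=(b,w,0,0,\ldots)$ are non-random and $a>b$. Suppose that $-e=t(P(X)-P(Y))$ with $t\ge0$ and $X\unrhd Y$. Then $t>0$. With $p=t/(1+t)$, the streams $pX\oplus(1-p)x$ and $pY\oplus(1-p)y$ have the same polynomial. But by \ax1 and the definition of $\unrhd$,
\[
pX\oplus(1-p)x\ \succ\ pX\oplus(1-p)y\ \succsim\ pY\oplus(1-p)y .
\]
This contradicts \eqref{eq:sameP}.
\end{proof}

By (i), $\ge$ is a complete preorder on $I$ with strict part $>$. Inequalities can be added and multiplied by positive numbers in the usual way.

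We identify a one-period lottery that pays $c$ with probability $p_c$ with the polynomial $W=\sum_cp_cz_c$, where the sum is finite. Independent draws then correspond to products. Multiplication by a lottery preserves weak inequalities. Moreover, $W^Ne>0$ for every increment $e$, since $W^Ne$ is a convex combination of increments. The next lemma is the main step of the proof.

\begin{lemma}\label{lem:postpone}
Let $e=z_a-z_b$ be a simple increment, and let $W$ be a lottery that gives positive probability to both $a$ and $b$. Let $e'$ be any increment, let $V$ be any lottery, and let $0<\lambda<1$. Then
\[
V^Ne'\ge\lambda^NW^Ne\quad\text{for infinitely many $N$.}
\]
\end{lemma}

\begin{proof}
Suppose instead that
\begin{equation}\label{eq:small}
V^Ne'<\lambda^NW^Ne\quad\text{for all large $N$.}
\end{equation}
Write $e'=m(z_{c'}-z_c)$, where $c'>c$ and $m=z_{w_1}\cdots z_{w_k}$. Choose $\mu\in(\lambda,1)$, and choose $\eta>0$ so small that $W+\eta e$ and $W-\eta e$ are lotteries.

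We construct an MDP with two starting states $s_1,s_2$ and two decision states $d_1,d_2$. The state $s_i$ pays $0$, after which a fair coin selects a \emph{side branch} or a \emph{main branch}. At times $2,\ldots,k+2$, the side branch pays $c,w_1,\ldots,w_k$ and the main branch pays zeros. The remaining time is divided into rounds $0,1,2,\ldots$ of two periods each. The first period of a round pays $0$. The second pays an independent draw from a lottery, which is determined as follows.
\begin{itemize}
\item On the side branch, the lottery is $z_0$ in round $0$ and $V$ in all later rounds.
\item On the main branch, round $0$ begins in $d_i$. In a decision state, the agent waits or stops. If she waits, the lottery of the round is $W$, and the next round begins in the other decision state.
\item If she stops in round $T$, there are no further decisions. From round $T$ on, the lottery is $W$ in all rounds but one. With probability $2/3$, the exception is round $T$, and its lottery is $W+\eta e$. With probability $1/3$, the exception is round $T+D$, and its lottery is $W-\eta e$. Here $\Prob(D\ge j)=\mu^j$ for $j=0,1,2,\ldots$.
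\end{itemize}
Since $D$ is geometric, finitely many states suffice.

From either $s_i$, a policy determines a non-random stopping round $T\in\{0,1,\ldots,\infty\}$. The resulting stream $X^T$ does not depend on $i$. Let $N=N(n)$ be the last round that is complete at time $n$. An incomplete round has paid only a zero, so for $N\ge T$,
\[
P(X^T_{[n]})=\tfrac12\,mz_cV^N+\tfrac12\,W^{N+1}+\tfrac{\eta}{6}\bigl(1+\mu^{N-T+1}\bigr)W^Ne .
\]
Here we used $\Prob(T+D\le N)=1-\mu^{N-T+1}$. For $T=\infty$, the formula holds without its last term.

Let $(X,Y)$ be either $(X^{T+1},X^T)$, with $T$ finite, or $(X^0,X^\infty)$. For large $n$, we have $P(X_{[n]})-P(Y_{[n]})=\kappa_NW^Ne$, where
\[
\kappa_N=\tfrac\eta6(1-\mu)\mu^{N-T}\qquad\text{or}\qquad\kappa_N=\tfrac\eta6(1+\mu^{N+1}),
\]
respectively. In both cases $\kappa_N\ge\lambda^N/2$ for large $N$. By \eqref{eq:small},
\begin{equation}\label{eq:gap}
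P(X_{[n]})-P(Y_{[n]})>\tfrac12V^Ne'\quad\text{for all large $n$.}
\end{equation}
Modify $Y$ on the side branch by raising the reward at time $2$ from $c$ to $c'$. Call the result $Y'$ if this is done with conditional probability $1/2$, and $Y''$ if it is always done. Then $P(Y''_{[n]})-P(Y_{[n]})=\frac12V^Ne'$. By \eqref{eq:gap}, Lemma \ref{lem:cone}(ii) and \ax1,
\[
X_{[n]}\succsim Y''_{[n]}\succ Y'_{[n]}\quad\text{for all large $n$.}
\]
Now \ax3 gives $X\succsim Y'$, and \ax1 gives $Y'\succ Y$. We have shown that
\[
X^\infty\prec X^0\prec X^1\prec X^2\prec\cdots .
\]
All these streams are generated by policies in $\Pi$, so no policy is optimal within $\Pi$.

No policy is optimal within $\Ps$ either. A stationary policy that waits in both decision states generates $X^\infty$, which is worse than $X^0$. A stationary policy that stops in $d_i$ generates $X^0$ from $s_i$. From the same state, the stationary policy that waits in $d_i$ and stops in the other decision state generates $X^1$. This contradicts the hypotheses of the theorem.
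\end{proof}

For $Y\in\X$ and $0<\delta<1$, let $Y^{(\delta)}$ be obtained by adding $1$ to $Y_2$ with probability $\delta$, independently of $Y$. Then $Y^{(\delta)}\succ Y$ by \ax1. For any $\varphi$, the sequences $\E\varphi(Y^{(\delta)})$ and $\E\varphi(Y)$ differ only in their second terms, and the difference is proportional to $\delta$. The operation preserves $\Xz$. It also preserves $\Xf$, as one sees by adding a copy of the initial state and copies of its successors.

\begin{lemma}\label{lem:additive}
There is a strictly increasing $\varphi\colon\R\to\R$ with $\varphi(0)=0$ such that, for $X,Y\in\Xz$,
\[
\sum_t\E\varphi(X_t)>\sum_t\E\varphi(Y_t)\quad\text{implies}\quad X\succ Y .
\]
\end{lemma}

\begin{proof}
In this proof, $k$ denotes a positive integer and $e=z_a-z_b$ a simple increment.

\emph{Step 1. For every $e$ and every increment $e'$, there is a $k$ with $e\le ke'$.}
Otherwise $ke'\le e$ for all $k$. Let $W=(z_a+z_b)/2$. For any $N$ and any $k>2^N$,
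\[
W^Ne'\le k^{-1}W^Ne<2^{-N}W^Ne .
\]
This contradicts Lemma \ref{lem:postpone} with $V=W$.

\emph{Step 2. For every $e$ and every monomial $m$, there is a $k$ with $me\le ke$.}
Multiplication by a monomial preserves weak inequalities, so by induction it suffices to treat $m=z_c$. Suppose that $z_ce\ge ke$ for all $k$, and let $W=(z_a+z_b+z_c)/3$. Since $We\ge z_ce/3$, we have $We\ge ke$ for all $k$. In particular $We\ge e$, so $W^{N+1}e\ge W^Ne$ for all $N$. Thus $W^Ne\ge ke$ for all $k$ and all $N\ge1$, and hence $e<2^{-N}W^Ne$. This contradicts Lemma \ref{lem:postpone} with $V=z_0=1$ and $e'=e$.

\emph{Step 3. A linear functional.}
Let $e_0=z_1-1$. By Steps 1 and 2, every increment $e'$ satisfies $k^{-1}e_0\le e'\le ke_0$ for some $k$. The increments span $I$, because
\begin{equation}\label{eq:telescope}
z_{c_1}\cdots z_{c_n}-1=\sum_{j=1}^nz_{c_1}\cdots z_{c_{j-1}}(z_{c_j}-1).
\end{equation}
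So every $f\in I$ lies between two multiples of $e_0$, and $L(f)=\sup\{t\in\R:te_0\le f\}$ is finite. It is the unique real number such that
\begin{equation}\label{eq:cut}
te_0<f<t'e_0\quad\text{whenever}\quad t<L(f)<t' .
\end{equation}
It follows that $L$ is linear, that $f\ge0$ implies $L(f)\ge0$, and that $L(f)>0$ implies $f>0$. The bound $e'\ge k^{-1}e_0$ shows that $L(e')>0$ for every increment $e'$.

\emph{Step 4. $L(z_cf)=L(f)$ for all $c$ and $f$.}
Let $\rho(c)=L(z_ce_0)>0$. Multiplying the weak form of \eqref{eq:cut} by $z_c$ and applying $L$ gives $L(z_cf)=\rho(c)L(f)$. Let $c'$ be any reward, let $0<p<1$, and put
\[
W=(1-p)z_{c'}+pz_{c'+1},\qquad e=z_{c'+1}-z_{c'} .
\]
Use Lemma \ref{lem:postpone} with $V=z_c$ and $e'=e$, apply $L$, and divide by $L(e)>0$. Taking $N$th roots gives
\[
\rho(c)\ge\lambda\bigl((1-p)\rho(c')+p\rho(c'+1)\bigr).
\]
Letting $\lambda\to1$ and $p\to0$ yields $\rho(c)\ge\rho(c')$. Since $c$ and $c'$ are arbitrary, $\rho$ is constant, and its value is $\rho(0)=L(e_0)=1$.

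\emph{Step 5. The utility function.}
Define $\varphi(c)=L(z_c-1)$. Then $\varphi(0)=0$, and $\varphi$ is strictly increasing because $L$ is positive on increments. By \eqref{eq:telescope} and Step 4,
\[
L(P(X)-1)=\sum_t\E\varphi(X_t)\quad\text{for all $X\in\Xz$.}
\]
Suppose that this sum is larger for $X$ than for $Y$. Then $L(P(X)-P(Y^{(\delta)}))>0$ for small $\delta$. By Step 3 and Lemma \ref{lem:cone}(ii), $X\succsim Y^{(\delta)}\succ Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Take $\varphi$ from Lemma \ref{lem:additive}. If $\sigma_n(u-v)>0$, then $X_{[n]}\succ Y_{[n]}$, so (a) follows from \ax3. Under the assumption of (b), part (a) applies to $X$ and $Y^{(\delta)}$ for small $\delta$. Hence $X\succsim Y^{(\delta)}\succ Y$.

To prove uniqueness, let $a>b>c$. Consider two streams that vanish after time $1$. One pays $b$, and the other pays $a$ or $c$ with probabilities $p$ and $1-p$. By (b), the second is strictly better if $p$ exceeds $(\varphi(b)-\varphi(c))/(\varphi(a)-\varphi(c))$ and strictly worse if $p$ is below this ratio. So $\succsim$ determines all these ratios, and they determine $\varphi$ up to a positive factor.
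\end{proof}

Theorem \ref{thm1} puts no restriction on the curvature of $\varphi$, so it allows risk aversion within each period. It does not allow any premium for dependence across periods. Indeed, if $X_t$ and $Y_t$ have the same distribution for each $t$, then by (b) every stream that dominates $X$ is strictly better than $Y$. Each of the following familiar assumptions removes the remaining freedom.

\begin{corollary}\label{cor1}
Under the hypotheses of Theorem \ref{thm1}, $\varphi$ is linear if any one of the following holds:
\begin{enumerate}
\item[\textup{(i)}] $\succsim$ satisfies \ax5;
\item[\textup{(ii)}] finite streams whose total rewards have the same distribution are indifferent;
\item[\textup{(iii)}] streams with the same sequence of expected rewards are indifferent.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{thm1}(b), indifferent finite streams have the same total expected utility. Under (ii), $(a,b,0,\ldots)\sim(a+b,0,0,\ldots)$. The same holds under (i), as we see by adding $(a,0,\ldots)$ to both sides of $(0,b,0,\ldots)\sim(b,0,0,\ldots)$. In both cases $\varphi$ is additive and increasing, hence linear. Under (iii), a one-period lottery is indifferent to its mean, so $\varphi$ is affine, and $\varphi(0)=0$.
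\end{proof}

Case (ii) covers every criterion that ranks finite streams by a utility or a law-invariant risk measure of total reward. If such a criterion satisfies \ax1--\ax3 and ever prefers a finite stream to one with a larger expected total, then it does not admit optimal policies within $\Pi$ or within $\Ps$. This applies to exponential utility with any nonzero parameter and to conditional value at risk at any nontrivial level.

\section{Characterizations}

Theorem \ref{thm1} is silent on pairs of streams whose cumulative expected utilities cross infinitely often. It also does not say whether an advantage that vanishes in the limit can support a strict preference. We now take up these cases for streams in $\Xf$.

The powers of a finite stochastic matrix approach a periodic sequence of matrices at a geometric rate. So if $X,Y\in\Xf$, then $u=\E\varphi(X)$ and $v=\E\varphi(Y)$ are periodic up to geometrically small errors. Hence
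\begin{equation}\label{eq:expansion}
\sigma_n(u)=ng+q_n+O(\theta^n),\qquad\sigma_n(v)=ng'+q'_n+O(\theta^n),
\end{equation}
where $g,g'\in\R$, the sequences $q$ and $q'$ are periodic, and $0<\theta<1$. Let $\Delta=q'-q$, and let $\bar\Delta$ be its mean over a period. Then
\begin{equation}\label{eq:gainbias}
X\succsim_\varphi Y\iff g>g',\ \text{ or }\ g=g'\text{ and }\bar\Delta\le0 .
\end{equation}
In particular, $\succsim_\varphi$ is complete on $\Xf$. Also, if $X\succ_\varphi Y$, then $X\succ_\varphi Y^{(\delta)}$ for small $\delta$.

\subsection{Optimality among stationary policies}

\begin{theorem}\label{thm2}
Suppose that $\succsim$ satisfies \ax1--\ax3. Then $\succsim$ admits optimal policies within $\Ps$ if and only if there is a strictly increasing $\varphi\colon\R\to\R$ such that $\succsim$ and $\succsim_\varphi$ coincide on $\Xf$.
\end{theorem}

Sufficiency follows from the existence theorem quoted in Section \ref{sec:prelim}. For necessity, assume that $\succsim$ admits optimal policies within $\Ps$, and take $\varphi$ from Theorem \ref{thm1}. We need two lemmas. The first says that the agent never gains by delaying a desirable stream.

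\begin{lemma}\label{lem:delay}
Let $G$ and $H$ be Markov streams with $\liminf_n\sigma_n(\E\varphi(G))>0$, and let $0<\varepsilon<1$. Then
\[
\varepsilon(0,0,G)\oplus(1-\varepsilon)(0,H)\ \succsim\ \varepsilon(0,0,0,G)\oplus(1-\varepsilon)(0,H).
\]
\end{lemma}

\begin{proof}
Take chains that generate $G$ and $H$, and add states $s_1,s_2,d_1,d_2$ that pay $0$. From $s_i$, the system moves to $d_i$ with probability $\varepsilon$ and otherwise enters the chain for $H$. In $d_i$, the agent either waits and moves to $d_{3-i}$, or stops and enters the chain for $G$.

By Theorem \ref{thm1}(b), $(0,G)\succ(0,0,\ldots)$. So a policy that is optimal within $\Ps$ stops in some $d_i$. From $s_i$, it generates the stream on the left. The stream on the right is generated from $s_i$ by the stationary policy that waits in $d_i$ and stops in $d_{3-i}$.
\end{proof}

The second lemma supplies Markov streams with prescribed expected utilities. Since $\varphi$ may be bounded, we have to stay within the open interval $J=(\inf\varphi,\sup\varphi)$. This interval contains every value of $\varphi$, including $0$.

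\begin{lemma}\label{lem:realize}
Let $y$ be a sequence whose terms lie in a compact subset of $J$. Suppose that $y_t=x_t+c\lambda^t$ for all large $t$, where $x$ is periodic, $c\in\R$ and $0<\lambda<1$. Then $y=\E\varphi(G)$ for some Markov stream $G$.
\end{lemma}

\begin{proof}
Choose rewards $a>b$ so that the compact set lies in $(\varphi(b),\varphi(a))$. The terms of $x$ are limit points of $y$, so they also lie in this interval. Choose $N$ so that, for all $t\ge N$, the formula for $y_t$ holds and $x_t+c\lambda^N$ lies in the interval.

Consider a chain that consists of a clock and a switch. The clock counts to $N$ and then counts modulo the period of $x$. The switch is on through time $N$. In each later period it remains on with probability $\lambda$, and once off it stays off. At time $t$, draw the reward from $\{a,b\}$ so that its conditional expected utility is
\[
y_t\ \text{ if $t<N$},\qquad x_t+c\lambda^N\ \text{ if $t\ge N$ and the switch is on},\qquad x_t\ \text{ if it is off}.
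\]
Including the current reward in the state gives a Markov stream $G$. At time $t\ge N$ the switch is on with probability $\lambda^{t-N}$, so $\E\varphi(G)=y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
It is enough to prove that, for $X,Y\in\Xf$,
\begin{equation}\label{eq:goal}
X\succsim_\varphi Y\quad\text{implies}\quad X\succsim Y .
\end{equation}
Indeed, if $X\succ_\varphi Y$, then \eqref{eq:goal} gives $X\succsim Y^{(\delta)}\succ Y$ for small $\delta$. Since $\succsim_\varphi$ is complete on $\Xf$, the two relations then coincide there.

Let $X\succsim_\varphi Y$, and use the notation of \eqref{eq:expansion}. If $g>g'$, then Theorem \ref{thm1}(b) applies. So assume that $g=g'$ and $\bar\Delta\le0$. We will connect $X$ to $Y$ by a finite chain of comparisons that uses Theorem \ref{thm1}(a) and Lemma \ref{lem:delay} in turn.

There is an eventually periodic sequence $\tilde u$ with terms in $J$ such that $\tilde u_1=0$ and $\sigma_n(\tilde u)=ng+q_n$ for all large $n$. To obtain it, start from the periodic part of $u$, whose terms lie in $J$ because $X$ takes finitely many values. Replace its first term by $0$. The partial sums now differ from $ng+q_n$ by a constant. Remove this constant by spreading it evenly over so many later terms that they all remain in $J$. Define $\tilde v$ from $v$ in the same way.

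For an integer $k\ge2$ and $j=0,\ldots,k$, put
\[
y^j=(1-j/k)\,\tilde u+(j/k)\,\tilde v .
\]
The terms of these sequences lie in a compact subinterval of $J$ that does not depend on $j$ or $k$. For $j<k$ and all large $n$,
\begin{equation}\label{eq:steps}
\sigma_n(y^{j+1})=\sigma_n(y^j)+\Delta_n/k .
\end{equation}

Fix $\lambda\in(\theta,1)$. We define two bounded sequences $\xi$ and $\zeta$, which do not depend on $k$. Let
\[
\xi_1=\xi_2=0,\qquad\xi_n=-\Delta_n-2\lambda^n\quad(n\ge4),
\]
and choose $\xi_3$ so large that $\liminf_n\sigma_n(\xi)>0$. This is possible because $\bar\Delta\le0$. Let $\zeta$ be determined by $\zeta_1=0$ and $\sigma_n(\zeta)=\lambda^n$ for $n\ge2$. Thus $\zeta_n=(1-1/\lambda)\lambda^n$ for $n\ge3$.

Set $\varepsilon=k^{-1/2}$ and
\[
h^j=\frac{y^j-(\xi+\zeta)/k}{1-\varepsilon},\qquad j=0,\ldots,k-1 .
\]
As $k\to\infty$, the sequences $\varepsilon\xi$ and $h^j-y^j$ tend to zero uniformly in $j$ and in the time index. Fix $k$ so large that the terms of $\varepsilon\xi$ and of all the $h^j$ lie in a compact subset of $J$. Since $\xi_1=\xi_2=h^j_1=0$, Lemma \ref{lem:realize}, applied to the remaining terms, provides Markov streams $G$ and $H^j$ with
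\[
\E\varphi((0,0,G))=\varepsilon\xi,\qquad\E\varphi((0,H^j))=h^j .
\]
Define
\[
A^j=\varepsilon(0,0,G)\oplus(1-\varepsilon)(0,H^j),\qquad
B^j=\varepsilon(0,0,0,G)\oplus(1-\varepsilon)(0,H^j).
\]
By Lemma \ref{lem:delay}, $A^j\succsim B^j$.

Since $\varepsilon^2=1/k$, we have $\E\varphi(A^j)=\xi/k+(1-\varepsilon)h^j=y^j-\zeta/k$. Passing from $A^j$ to $B^j$ delays the contribution $\xi/k$ by one period, which subtracts $\xi_n/k$ from the $n$th partial sum. Using \eqref{eq:steps}, we obtain for all large $n$ that
\begin{align*}
\sigma_n(\E\varphi(A^j))&=\sigma_n(y^j)-\lambda^n/k,\\
\sigma_n(\E\varphi(B^j))&=\sigma_n(y^j)-\lambda^n/k+(\Delta_n+2\lambda^n)/k=\sigma_n(y^{j+1})+\lambda^n/k .
\end{align*}
By Theorem \ref{thm1}(a), $B^j\succsim A^{j+1}$ for $j\le k-2$. Furthermore, $\sigma_n(u)=\sigma_n(y^0)+O(\theta^n)$ and $\sigma_n(v)=\sigma_n(y^k)+O(\theta^n)$. As $\lambda>\theta$, Theorem \ref{thm1}(a) also gives $X\succsim A^0$ and $B^{k-1}\succsim Y$. Altogether,
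\[
X\succsim A^0\succsim B^0\succsim A^1\succsim\cdots\succsim A^{k-1}\succsim B^{k-1}\succsim Y .
\]
This proves \eqref{eq:goal}.
\end{proof}

Under \ax1--\ax3, existence within $\Ps$ thus implies that preferences on $\Xf$ are complete, stationary, and determined by the one-period distributions. If \ax5 holds as well, then Corollary \ref{cor1} shows that on $\Xf$ the agent compares expected rewards by the average overtaking criterion. On this domain, the reduction to expected rewards that is assumed in \cite{Jon} becomes a conclusion. Neither the continuity axiom nor the compensation principle used in the characterizations there is needed.

\subsection{Optimality among all policies}

The proof of Lemma \ref{lem:delay} uses the stationarity of the optimal policy. If optimal policies may depend on time, then stationarity of preferences still forces the strict part of the Blackwell--Veinott criterion.

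\begin{theorem}\label{thm3}
Suppose that $\succsim$ satisfies \ax1--\ax4 and admits optimal policies within $\Pi$. Let $\varphi$ be as in Theorem \ref{thm1}. If $X,Y\in\Xf$ and $X\succ_\varphi Y$, then $X\succ Y$.
\end{theorem}

\begin{proof}
Any two streams in $\Xf$ can be offered as the alternatives in a decision state $d$ that is never revisited, by letting each action copy the first step of the corresponding chain. Since an optimal policy exists, $\succsim$ is complete on $\Xf$. So if the theorem fails for $X$ and $Y$, then $Y\succsim X$. Let $Z=Y^{(\delta)}$, with $\delta$ so small that $X\succ_\varphi Z$. Then $Z\succ X$, and \ax4 gives $(0^j,Z)\succ(0^j,X)$ for every $j$.

Apply \eqref{eq:expansion} to $X$ and $Z$, and let $p$ be a common period of the two periodic terms. Let $s_0=d$ offer the choice between $X$ and $Z$. Add states $s_1,\ldots,s_p$, where $s_j$ pays $0$ and leads to $s_{j-1}$. Add also a state $s^*$ that pays $0$ and leads to each of $s_0,\ldots,s_{p-1}$ with probability $1/p$.

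An optimal policy is optimal from each $s_j$, so it chooses $Z$ in $d$ at each of the times $2,\ldots,p+1$. It is also optimal from $s^*$. Comparing it with the policy that always chooses $X$, we get
\[
Z^*:=\bigoplus_{j=1}^p\frac1p\,(0^j,Z)\ \succsim\ \bigoplus_{j=1}^p\frac1p\,(0^j,X)=:X^* .
\]
On the other hand,
\[
\sigma_n\bigl(\E\varphi(X^*)-\E\varphi(Z^*)\bigr)=\frac1p\sum_{j=1}^p\sigma_{n-j}\bigl(\E\varphi(X)-\E\varphi(Z)\bigr).
\]
Since $X\succ_\varphi Z$, it follows from \eqref{eq:expansion} and \eqref{eq:gainbias} that the right side tends to a positive limit or to $+\infty$. By Theorem \ref{thm1}(b), $X^*\succ Z^*$. This is a contradiction.
\end{proof}

\section*{Appendix: Logical independence}

We show that none of \ax1--\ax3 can be omitted from Theorem \ref{thm1} or Theorem \ref{thm2}. Each preorder below satisfies two of the three axioms, and for each of them every finite MDP has a stationary policy that is optimal within $\Pi$.

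Universal indifference satisfies \ax2 and \ax3, and it violates the conclusions of both theorems. The ranking by $\sum_t2^{-t}\E X_t$ satisfies \ax1 and \ax3. It prefers $(1,0,0,\ldots)$ to $(0,0,1,1,0,0,\ldots)$, contrary to both theorems.

To treat \ax3, let $\psi(x)=-e^{-x}$, and let $M(X)$ be the random variable $\limsup_n\sigma_n(X)/n$. Define $X\succsim_*Y$ to mean that either $\E\psi(M(X))>\E\psi(M(Y))$, or these two numbers are equal and $\E X\succsim_{\AO}\E Y$. This preorder satisfies \ax1, \ax2 and \ax4. It ranks finite streams by their expected totals, so only a linear $\varphi$ could serve in either theorem. Yet it prefers the zero stream to
\[
\tfrac12(0,3,3,\ldots)\oplus\tfrac12(0,-1,-1,\ldots),
\]
whose expected reward is $1$ in every period after the first. So the conclusions of both theorems fail.

It remains to find a stationary policy that is $\succsim_*$-optimal within $\Pi$. Gimbert \cite{Gim07} proved that if a bounded measurable payoff is prefix-independent and submixing, then every finite MDP has a non-randomized stationary policy that maximizes its expectation from every state, among all history-dependent policies. Submixing means that an interleaving of two sequences never pays more than the better of the two. The payoff $\psi(M)$ has both properties. Let $\pi^*$ be a policy as in Gimbert's theorem, and let $U(s)$ be its expected payoff from $s$.

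By prefix-independence, $\sum_{s'}p_a(s'\vert s)U(s')\le U(s)$ for all $s$ and $a$. Call $a$ \emph{conserving} in $s$ if equality holds. A policy that attains $U(s)$ from $s$ almost surely uses only conserving actions. In particular, $\pi^*$ uses only such actions. Restrict the MDP to the conserving actions, and let $\pi$ be a stationary average overtaking optimal policy for the restricted MDP.

Under $\pi$, the value of $U$ at the current state is a martingale. So $U$ has a constant value $U_R$ on each recurrent class $R$. Let $g_R$ be the average reward of $\pi$ on $R$. From a state in $R$, the expected average reward of $\pi^*$ is at most $g_R$, by the optimality of $\pi$. It is at least $\psi^{-1}(U_R)$, by Jensen's inequality. Thus $\psi(g_R)\ge U_R$. From any state $s$, the policy $\pi$ therefore yields
\[
\E\psi(M)=\sum_R\Prob(\text{enter }R)\,\psi(g_R)\ge\sum_R\Prob(\text{enter }R)\,U_R=U(s).
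\]
Any other policy that attains $U(s)$ generates a stream that is available in the restricted MDP, so $\pi$ does at least as well under $\succsim_{\AO}$. Hence $\pi$ is $\succsim_*$-optimal within $\Pi$.

\end{document}
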